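\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ret}{\mathcal{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Proof of Asymptotic Escape of Strict Saddle Sets\\ in Manifold Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Hou, Li and Zhang that projected gradient descent (PGD) on a Riemannian manifold, started at random, almost surely does not converge to a strict saddle, whether or not the saddles are isolated. The proof uses no invariant manifold, no splitting of the tangent space and no fixed point argument in a function space. One linear equation produces a quadratic form. Evaluating this form on the difference of two trajectories shows that each line in a direction of negative curvature contains at most one point that stays trapped near the saddle, and Fubini's theorem applies. No condition on the number or the geometry of the saddles is needed. We also state the two conditions on the iteration map that the original argument relies on, show that they cannot be omitted, and verify them for all small step sizes on compact regions.
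\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computational problems, from eigenvalue problems to low-rank matrix recovery, ask for the minimum of a nonconvex function on a manifold. Every saddle point is a fixed point of gradient descent, yet in practice the method does not end at one. In Euclidean space this was explained by Lee, Simchowitz, Jordan and Recht \cite{LSJR} for isolated strict saddles and by Panageas and Piliouras \cite{PP} for non-isolated ones; see \cite{LPPSJR} for other first-order methods. Hou, Li and Zhang \cite{HLZ} studied projected gradient descent (PGD) with a retraction on a Riemannian manifold. Their main theorem says that, for a $C^2$ function whose saddles form finitely many strict critical submanifolds, or countably many in a compact region, the iterates converge to a saddle with probability zero.

The heart of these results is a local statement: the points whose whole trajectory stays near a given strict saddle form a null set. The works above, and that of Mu\c{s}at and Boumal \cite{MB1}, obtain it by quoting the center-stable manifold theorem \cite{HPS,Shub}. Other works prove the local statement themselves, in more general settings, by constructing a Lipschitz graph that contains the trapped points. Cheridito, Jentzen and Rossmannek \cite{CJR} and Qiu, Ma, Milzarek and Zhang \cite{QMMZ} use the Lyapunov--Perron method, and Mu\c{s}at and Boumal \cite{MB2} use the graph transform. These constructions split the space according to the spectrum of the linearization and then solve a fixed point problem in a space of sequences or functions.

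The contribution of this paper is a proof of the local statement that takes three short paragraphs and uses a single eigenvector (Lemma~\ref{lem:trap}). Let $A$ be the derivative of the iteration map at the saddle. For a suitable $\mu>1$ we solve the linear equation
\[
  Q(Av)-\mu Q(v)=|v|^2
\]
for a quadratic form $Q$. This equation shows both that $Q$ is positive on the unstable eigenvector and that $Q$ is nonpositive on the difference of any two trapped points. So no two trapped points differ by a nonzero multiple of that eigenvector. Besides linear algebra and calculus, the proof of the main theorem uses only Fubini's theorem, the inverse function theorem, countable subcovers, and the fact that $C^1$ diffeomorphisms preserve null sets.

The ingredients have a history. The equation for $Q$ is the discrete form of Lyapunov's device for proving instability from the first approximation \cite{Lyapunov}; see \cite{II} for difference equations. There the form is evaluated along one trajectory. Quadratic forms in the difference of two trajectories appear in the work of Lewowicz \cite{Lewowicz} and in the cone conditions of Zgliczy\'nski \cite{Zgl}. Comparing two trajectories is also the uniqueness step of the Hadamard--Perron theorem \cite[Section~6.2]{KH}, and extracting that step is the shortest earlier route to the local statement that we know. It needs a spectral splitting, norms adapted to the two summands, an estimate for the invariance of a cone and another for the expansion inside it. The equation for $Q$ replaces all four. In the parallel literature on perturbed gradient descent, Jin et al.\ \cite{Jin} compare two starting points that differ along a direction of negative curvature, assuming a Lipschitz Hessian. Finally, our passage from the local to the global statement is the standard one \cite{PP,LPPSJR}, in the almost-everywhere form of \cite{CJR,MB1}. The extra generality of our statement over that of \cite{HLZ} is essentially contained in \cite[Theorem~2]{MB1}; what we offer is the simpler proof.

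Section~\ref{sec:PGD} states and proves the main theorem and then compares its hypotheses with those of \cite{HLZ}. Section~\ref{sec:app} verifies the hypotheses for small step sizes and on some familiar manifolds. Section~\ref{sec:conclusion} concludes.

\section{Projected gradient descent and asymptotic escape of strict saddles}
\label{sec:PGD}

\subsection{The iteration on the manifold}

Let $\M$ be a smooth, second countable Riemannian manifold of finite dimension $d$, without boundary, and let $f:\M\to\R$ be $C^2$. We write $\grad f$ and $\Hess f$ for the Riemannian gradient and Hessian. A subset of $\M$ is \emph{null} if it has Lebesgue measure zero in every chart. A \emph{random initialization} is a random point of $\M$ that lies in any given null set with probability zero.

\begin{definition}[Retraction]
A \emph{retraction} is a $C^1$ map $(Z,\xi)\mapsto\Ret_Z(\xi)\in\M$, defined on an open subset of $T\M$ containing all zero vectors, such that $\Ret_Z(0)=Z$ and $D\Ret_Z(0)$ is the identity of $T_Z\M$.
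\end{definition}

The PGD with fixed step size $\alpha>0$ is the iteration
\begin{equation}
\label{eq:pgd}
  Z_{n+1}=\varphi(Z_n),\qquad \varphi(Z):=\Ret_Z\bigl(-\alpha\grad f(Z)\bigr).
\end{equation}
On an embedded manifold, $\grad f$ is the tangential projection of the ambient gradient, so this is the iteration of \cite{HLZ}. The map $\varphi$ is $C^1$ on an open set that contains every critical point. Its domain is all of $\M$ when $\Ret$ is defined on all of $T\M$.

\begin{definition}[Strict saddle]
A critical point of $f$ is a \emph{strict saddle} if its Hessian has a negative eigenvalue. We denote the set of all strict saddles by $S$, and the set of all other critical points by $C$.
\end{definition}

Thus $C$ consists of the critical points with positive semidefinite Hessian. These are the local minimizers in the terminology of \cite{HLZ}.

\subsection{Asymptotic escape of arbitrary strict saddle sets}
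\label{sec:main}

Let $\Omega$ be a subset of the domain of $\varphi$, thought of as the region in which the iteration runs. The main case is $\Omega=\M$. We consider two conditions.
\begin{itemize}
  \item[(A)] $D\varphi(Z)$ is invertible for almost every $Z\in\Omega$.
  \item[(B)] $\Omega$ is closed in $\M$, and every fixed point of $\varphi$ in $\Omega$ is a critical point of $f$.
\end{itemize}

\begin{theorem}[Asymptotic escape]
\label{thm:main}
Assume \textup{(A)}. Then the points whose iterates stay in $\Omega$ and converge to a point of $S$ form a null set. Consequently, for a random initialization $Z_0$ whose iterates stay in $\Omega$:
\begin{enumerate}
  \item $\Pr(\lim_{n\to\infty}Z_n\in S)=0$;
  \item if \textup{(B)} also holds, then almost surely $\lim_{n\to\infty}Z_n$ belongs to $C$ whenever it exists.
\end{enumerate}
\end{theorem}

The following lemma takes the place of the stable manifold theorems. Here $|\cdot|$ is the Euclidean norm.

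\begin{lemma}[Trapped points]
\label{lem:trap}
Let $g$ be a $C^1$ map from a neighborhood of $p\in\R^d$ to $\R^d$. Suppose that $A=Dg(p)$ has an eigenvector $e\in\R^d$ with eigenvalue $\lambda>1$. Then there is a closed ball $B$ of positive radius centered at $p$ such that
\[
  K:=\{x: g^n(x)\in B\text{ for all }n\ge0\}
\]
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The map $L:Q\mapsto Q\circ A$ is a linear operator on the finite dimensional space of quadratic forms on $\R^d$. Choose $\mu\in(1,\lambda^2)$ that is not one of its finitely many eigenvalues. Then $L-\mu I$ is onto, so there is a quadratic form $Q$ with
\begin{equation}
\label{eq:Q}
  Q(Av)-\mu Q(v)=|v|^2\qquad\text{for all }v\in\R^d .
\end{equation}
Taking $v=e$ gives $(\lambda^2-\mu)Q(e)=|e|^2$, so $Q(e)>0$.

Positive definiteness is an open condition. By \eqref{eq:Q}, there is therefore an $\varepsilon>0$ such that $Q\circ A'-\mu Q$ is positive definite whenever $\|A'-A\|\le\varepsilon$. Choose $B$ so that $\|Dg-A\|\le\varepsilon$ on $B$. For $x,y\in B$ we have $g(x)-g(y)=A'(x-y)$, where $A'=\int_0^1Dg(y+t(x-y))\,dt$ is within $\varepsilon$ of $A$. Hence
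\begin{equation}
\label{eq:growth}
  Q\bigl(g(x)-g(y)\bigr)\ge\mu\,Q(x-y)\qquad\text{for all }x,y\in B .
\end{equation}

For $x,y\in K$, iterating \eqref{eq:growth} gives $\mu^nQ(x-y)\le Q(g^n(x)-g^n(y))$. The right side is bounded in $n$ and $\mu>1$, so $Q(x-y)\le0$. Since $Q(te)>0$ for $t\ne0$, each line parallel to $e$ meets $K$ in at most one point. The set $K$ is closed, so it has measure zero by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in S$. In a chart around $p$, write $\varphi(z)=\Ret(z,-\alpha X(z))$, where $X$ represents $\grad f$. We have $X(p)=0$, and the definition of a retraction gives $\partial_z\Ret(p,0)=\partial_\xi\Ret(p,0)=I$. Hence $\varphi(p)=p$ and
\begin{equation}
\label{eq:lin}
  D\varphi(p)=I-\alpha\,DX(p)=I-\alpha\Hess f(p),
\end{equation}
since the Christoffel terms of the covariant derivative of $X$ vanish at a zero of $X$. So $D\varphi(p)$ has an eigenvalue larger than $1$. By Lemma~\ref{lem:trap}, $p$ has a neighborhood $B_p$ such that the set $K_p$ of points whose iterates all lie in $B_p$ is null. Choose countably many $p_i\in S$ such that the interiors of the $B_{p_i}$ cover $S$, and put
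\[
  N_0:=\bigcup_iK_{p_i},\qquad N_{m+1}:=\Omega\cap\varphi^{-1}(N_m).
\]

The set $N_0$ is null. By (A) and the inverse function theorem, $\Omega$ is covered, up to a null set, by countably many open sets on each of which $\varphi$ is a $C^1$ diffeomorphism onto its image. Such maps preserve null sets in both directions, so every $N_m$ is null by induction.

Suppose that the iterates stay in $\Omega$ and converge to a point of $S$. The limit is interior to some $B_{p_i}$, so the iterates lie in $B_{p_i}$ from some time $m$ on. Then $Z_m\in N_0$, and $Z_0\in N_m$. As $\bigcup_mN_m$ is null, this proves the first assertion and item 1.

Under (B), the limit of a convergent trajectory lies in $\Omega$ and is fixed by $\varphi$, by continuity. It is therefore a critical point and belongs to $S\cup C$. Item 2 now follows from item 1.
\end{proof}

\begin{remark}
\label{rem:general}
Neutral and collapsed directions need no separate treatment. For instance, if $A=\operatorname{diag}(2,1,0)$ and $\mu=3$, then $Q(v)=v_1^2-v_2^2/2-v_3^2/3$.

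The lemma also holds for any complex eigenvalue with $|\lambda|>1$. If $a+ib$ is an eigenvector and $\mu$ is chosen in $(1,|\lambda|^2)$, then adding \eqref{eq:Q} for $v=a$ and $v=b$ gives
\[
  (|\lambda|^2-\mu)\bigl(Q(a)+Q(b)\bigr)=|a|^2+|b|^2 .
\]
So $Q$ is positive at $a$ or at $b$, and that vector can serve as $e$. The same proof therefore gives the general theorems on unstable fixed points in \cite[Theorem~2]{LPPSJR} and \cite[Theorem~2]{MB1}.
\end{remark}

\subsection{A closer look at the hypotheses}
\label{sec:hyp}

Sections 2.2 and 2.3 of \cite{HLZ} contain three escape theorems of increasing generality. They concern nondegenerate saddles, strict saddles whose Hessian may be singular, and strict critical submanifolds. In each case the saddle set is contained in $S$, and the conclusions are items 1 and 2 of Theorem~\ref{thm:main} with $\Omega=\M$. The assumptions of countability, compactness, submanifold structure and uniformly negative curvature play no role in our proof.

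The printed statements in \cite{HLZ} put no condition on $\varphi$, but the proofs there use two. They apply stable manifold theorems for diffeomorphisms of $\M$, and every diffeomorphism satisfies (A). For item 2 they use that the fixed points of the algorithm are critical points, which is (B). Invertibility is checked in \cite{HLZ} only at the saddles, by taking $\alpha\|\Hess f\|<1$ there, and Mu\c{s}at and Boumal observed that this does not suffice \cite[Section~1.5]{MB1}. The next examples show that the theorem becomes false if either condition is deleted. The first is in the spirit of \cite[Remarks~6 and~13]{MB1}.

\begin{example}[Without (A)]
Let $\M=\R^2$ and $f(x,y)=(x^2-y^2)/2$. The only critical point is a nondegenerate saddle at the origin. Let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Then $\Ret_Z(\xi)=\chi(|\xi|)(Z+\xi)$ is a smooth retraction. Since $|\grad f(Z)|=|Z|$, we have $\varphi(Z)=0$ whenever $|Z|\ge1/\alpha$. For every $\alpha>0$, a Gaussian initialization thus reaches the saddle with positive probability.
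\end{example}

\begin{example}[Without (B)]
Let $\M=\R/2\pi\mathbb{Z}$, $f(\theta)=-\cos\theta$ and $\Ret_\theta(\xi)=\theta+\xi$. Then $\varphi(\theta)=\theta-\alpha\sin\theta$ satisfies (A). For $\alpha=\sqrt{1+4\pi^2}$ there is a $\theta_*$ with $\alpha\sin\theta_*=2\pi$ and $\alpha\cos\theta_*=1$. It is a fixed point with $\varphi'(\theta_*)=0$, so it attracts an open interval. But it is not a critical point of $f$.
\end{example}

\section{Applications: small step sizes and matrix manifolds}
\label{sec:app}

On a compact region, both conditions hold for every retraction once the step size is small.

\begin{proposition}
\label{prop:small}
Let $\Omega\subset\M$ be compact. There is an $\alpha_0>0$ such that, for all $0<\alpha<\alpha_0$, the map $\varphi$ is defined on $\Omega$ and satisfies \textup{(A)} and \textup{(B)}. If moreover $\Omega$ is $\M$ or a sublevel set $\{f\le c\}$, then $\varphi(\Omega)\subset\Omega$, so both items of Theorem~\ref{thm:main} hold for every random initialization in $\Omega$.
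\end{proposition}

\begin{proof}
Cover $\Omega$ by finitely many closed coordinate balls. On each of them, for small $\alpha$, the map $\varphi$ is defined and takes values in the chart. With $X=X(z)$ as before, continuity of $D\Ret$ gives, uniformly on the ball as $\alpha\to0$,
\begin{align*}
  D\varphi(z)&=\partial_z\Ret(z,-\alpha X)-\alpha\,\partial_\xi\Ret(z,-\alpha X)\,DX(z)\longrightarrow I,\\
  \varphi(z)-z&=-\alpha\int_0^1\partial_\xi\Ret(z,-t\alpha X)\,X\,dt=-\alpha\bigl(I+o(1)\bigr)X .
\end{align*}
The first line gives (A) for small $\alpha$. The coordinate norm and the Riemannian norm $\|\cdot\|$ are uniformly equivalent on the ball. So the second line and Taylor's formula give, for small $\alpha$,
\[
  f(\varphi(z))-f(z)=\langle X,\varphi(z)-z\rangle_z+O(\alpha^2\|X\|^2)\le-\frac{\alpha}{2}\|X\|^2 .
\]
This inequality implies (B) and the invariance of a sublevel set.
\end{proof}

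The sphere and the Stiefel manifold $\{Z\in\R^{n\times m}:Z^\top Z=I\}$ are compact. The retractions used on them in \cite{HLZ} are normalization and the $Q$ factor of the QR decomposition of $Z+\xi$, with the triangular factor taken to have positive diagonal. Both are smooth, because $(Z+\xi)^\top(Z+\xi)=I+\xi^\top\xi$ is positive definite for tangent $\xi$. Both items of Theorem~\ref{thm:main} therefore hold on these manifolds for every $C^2$ objective and all sufficiently small step sizes.

On the manifold of matrices of rank exactly $r$, the best rank-$r$ approximation is a smooth retraction near the zero vectors \cite{AM}. This manifold is not compact, and Proposition~\ref{prop:small} covers the trajectories that stay in a given compact subset. Finally, on $\M=\R^d$ with $\Ret_Z(\xi)=Z+\xi$, condition (B) holds for every $\alpha>0$, and (A) holds whenever $\alpha\sup\|\nabla^2f\|<1$.

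\section{Conclusion}
\label{sec:conclusion}

Almost sure escape from strict saddles requires only that the trapped points meet each line of one parallel family at most once, and this follows from the linear equation \eqref{eq:Q}. Isolated, degenerate and non-isolated strict saddles are all handled by the same argument. The argument does not show that the trapped points lie on a smooth invariant manifold. That finer information still comes from the center-stable manifold theorem, but the escape theorem does not depend on it.

\end{document}
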